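# Graph Filters Without Graphons: Transferability on Graphs Built from Tame Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Filters designed on a small network often work on a larger one built from the same type of data, even when both are sparse nearest-neighbor graphs that no graphon describes. We prove a general law of this kind. Nodes carry i.i.d. data of fixed dimension and are joined by a top-$k$ or a threshold rule. We assume that the model is *tame*, that is, definable from arithmetic, comparisons, exponentials and analytic functions on compact boxes. The similarity need not be metric, symmetric or continuous, and the degree scale can range from constant to linear in the number of nodes. In every such model, the mean squared error of every continuous filter on the degree-normalized shift converges to that of a filter on a limit operator. The error of graph convolutional networks with the usual activations also converges. Unless a few hubs dominate the graph, designs trained over a compact class on one graph are asymptotically optimal on all larger ones. For fixed $k$, the expectation of any bounded tame local loss has finite total variation over all sizes, uniformly in the model parameters. Examples show that tameness cannot be replaced by smoothness and that convergence can be as slow as any iterated logarithm.**

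***Index Terms*—graph filters, transferability, nearest-neighbor graphs, sparse graph limits, o-minimality**

## I. Introduction

The coefficients of a graph filter do not refer to any particular graph, so they can be designed on a small network and used on a large one. The same is true of graph neural networks (GNNs). Ruiz, Chamon and Ribeiro [1] justified this practice for dense graphs, by relating filters on a convergent graph sequence to filters on its limit graphon.

The same paper reports an experiment that this theory does not explain. Each user of a movie database is linked to the 40 users whose ratings correlate best with theirs. Rating predictors [2] trained on the network of a cohort then perform well on the network of all users. The authors conclude that transferability extends to graphs that are merely built from the same type of data.

Proving this raises several difficulties. The graphs have bounded average degree, so their graphon limit is zero. The small graph is not a subgraph of the large one, because neighbors are replaced as users are added. The similarity is not a distance either: two users who share only two movies and order them alike have correlation one on those movies, whatever else they rated. Finally, nearest-neighbor graphs can have hubs that are selected by very many nodes [3].

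Subsequent work covers other settings. The graphon and manifold results in [4]–[7] need growing degrees, and [8] compares sizes by sampling from a given large input. The sparse transferability theorems in [9]–[11] assume that the graphs share a limit or have similar local statistics. Keriven and Viegas [12] base a theory of generalization on convergence of the expected risk, and note that it can fail for a general random graph model.

The closest results establish limits for specific constructions. Penrose and Yukich [13], [14] treat fixed $k$ for Euclidean distance, in $\mathbb R^m$ and on manifolds. Local limits are known for spatial random graphs with convergent connection functions [15], and convergence laws for GNNs are known on Erdős–Rényi and related models [16]. These proofs identify the limit explicitly. For a general similarity there is no evident candidate, and there may be no limit at all.

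We show that a limit exists whenever the construction can be written as a finite formula, in a sense made precise by o-minimal geometry (Definition 1). For such *tame* models on i.i.d. data, we prove convergence of the spectrum (Theorem 1) and of filter responses (Theorem 2). We then prove that trained filters and GNNs transfer when no hubs dominate (Theorem 3). For fixed $k$, we bound the total drift of bounded tame local losses over all sizes (Theorem 4).

The proof replaces homomorphism densities by degree-normalized tree densities, which remain stable in the presence of hubs. It then reduces their expectations to integrals of fixed dimension. That such integrals do not oscillate is known for subanalytic integrands [17], [18]. We claim no novelty for the version with exponentials used here, which we derive from an argument of Rosenlicht [19].

Section V applies the results to user networks like those of [1] and gives examples that delimit them. In one, the similarity is infinitely differentiable, yet the optimal filter changes sign infinitely often as the graph grows.

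## II. Preliminary definitions

### A. From data to graphs

Each node $i\in[n]=\{1,\dots,n\}$ carries a vector $X_i\in\mathbb R^m$, and the $X_i$ are i.i.d. with density $\rho$. Each pair carries an independent noise variable $\xi_{ij}=\xi_{ji}$, uniform on $(0,1)$. A similarity function gives scores $s_{ij}=s(X_i,X_j,\xi_{ij})$. Discrete, missing or low-dimensional features are modeled as functions of $X_i$ and absorbed into $s$.

Node $i$ ranks the other nodes by decreasing $s_{ij}$, breaking ties by $\xi_{ij}$. Given a real *degree scale* $k\in[1,n]$, it selects neighbors by one of the rules

$$a_{ij}=\mathbb I(\operatorname{rank}_i(j)\le k)\quad\text{(top-}k\text{)},\qquad a_{ij}=\mathbb I(s_{ij}>0)\quad\text{(threshold)},\tag{1}$$

with $a_{ii}=0$. The adjacency matrix is either $A_{ij}=\max(a_{ij},a_{ji})$, the *union graph*, or $A_{ij}=\min(a_{ij},a_{ji})$, the *mutual graph*. For a symmetric weight function $w$ with values in $[-1,1]$, the graph shift operator is

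$$[\mathbf S_n]_{ij}=\frac{w(X_i,X_j)A_{ij}}{\sqrt{d_id_j}},\qquad d_i=\max\Big(k,\sum_jA_{ij}\Big).\tag{2}$$

The inequality $2|x_ix_j|/\sqrt{d_id_j}\le x_i^2/d_i+x_j^2/d_j$ gives $\|\mathbf S_n\|\le1$.

Take $w=1$. For the top-$k$ rule with integer $k<n$, (2) is the usual normalized adjacency matrix of the union graph, or $\mathbf A/k$ for the mutual graph. The threshold rule with $s(u,v,z)=\mathbf W(u,v)-z$ and $k=n$ gives $\mathbf W$-random graphs with the shift $\mathbf A/n$ of [1].

We measure the weight of hubs by

$$\eta_n=\frac{\mathbb E\Delta_1^2}{k^2n},\qquad \Delta_i=k+\sum_j(a_{ij}+a_{ji}).\tag{3}$$

In all our models, $d_i\le\Delta_i\le3n$ and $\mathbb E\Delta_i\le Ck$. Hence $\eta_n\to0$ if $k\to\infty$, and also if $\Delta_1/k$ is uniformly integrable.

### B. Graph signals, filters and risks

Functions $\phi,\psi\in L_2(\rho)$ define an input signal $[\mathbf x_n]_i=\phi(X_i)$ and a target $[\mathbf y_n]_i=\psi(X_i)$. A filter with response $h\in C[-1,1]$ outputs $h(\mathbf S_n)\mathbf x_n$. A GNN composes finitely many layers

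$$\mathbf x^f_{l}=\sigma\Big(\sum_g h_l^{fg}(\mathbf S_n)\mathbf x^g_{l-1}\Big)$$

with polynomial filters $h_l^{fg}$, one input feature and one output feature. We assume that $\sigma$ is Lipschitz and that $\sigma(z)/z$ has limits as $z\to\pm\infty$. This holds for ReLU, tanh and the sigmoid.

A *design class* $\mathcal F$ is either a compact subset of $C[-1,1]$, or a fixed GNN architecture with taps in a compact set. The loss and risk of $\Phi\in\mathcal F$ are

$$L_n(\Phi)=\tfrac1n\|\Phi(\mathbf S_n,\mathbf x_n)-\mathbf y_n\|^2,\qquad R_n(\Phi)=\mathbb E L_n(\Phi).\tag{4}$$

## III. Tame models and tree densities

We call a set *tame* if it is definable in the structure $\mathbb R_{\rm an,exp}$ [20]. These sets are generated, through finite Boolean operations, products and projections, by polynomial inequalities, the graph of $\exp$, and the graphs of analytic functions restricted to compact boxes. A function is tame if its graph is. Gaussian mixture densities, correlations, finite case distinctions and feedforward networks with ReLU, tanh or softmax units are all tame.

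**Definition 1** (Tame model). Let $\theta$ range over a tame parameter set, and treat $n\ge2$ as a real variable. A model is tame if $\rho$ is a tame function of $(\theta,u)$, and if $s,w,k$ are tame jointly in $(\theta,n)$ and their arguments. For the threshold rule we also require $n\,\mathbb P(s_{12}>0)\le C_0k$ for all $\theta$ and $n$, with $C_0$ constant.

Thus $k$ may be a constant, $1+\log n$, $\sqrt n$ or $n$, and the similarity may change with $n$. The last requirement says that the shift is normalized at least by the order of the mean degree.

We use the following substitute for homomorphism densities. A pair $(\mathbf B,\mathbf d)$ is *admissible* if $\mathbf B$ is a symmetric nonnegative $n\times n$ matrix and $d_i\ge\max(k,\sum_jB_{ij})$ for all $i$.

**Definition 2** (Tree density). A *motif* consists of a finite tree $(\mathcal V,\mathcal E)$, exponents $e_\alpha\ge0$ for $\alpha\in\mathcal V$, and a bounded tame function $\chi$ of $\theta$, $n$ and $|\mathcal V|$ data vectors. For an admissible pair and a map $\beta:\mathcal V\to[n]$, set

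$$\omega(\beta)=\frac1{kn}\prod_{\alpha\alpha'\in\mathcal E}B_{\beta(\alpha)\beta(\alpha')}\prod_{\alpha}d_{\beta(\alpha)}^{\,1-\deg\alpha},\tag{5}$$

$$\tau(\mathbf B,\mathbf d)=\sum_\beta\omega(\beta)\,\chi\big((X_{\beta(\alpha)})_\alpha\big)\prod_\alpha\big(k/d_{\beta(\alpha)}\big)^{e_\alpha}.\tag{6}$$

We write $\tau_n$ for the value at the pair $(\mathbf A,\mathbf d)$ in (2).

The normalization limits the influence of every edge, including edges at hubs. Below, $\|\cdot\|_1$ is the sum of the absolute values of the entries.

**Lemma 1** (Stability). *For each motif there is a constant $C$ such that, for all admissible pairs:*

*(a) $\sum_{\beta:\beta(\alpha)=i}\omega(\beta)\le d_i/(kn)$ for all $\alpha$ and $i$;*

*(b) $|\tau(\mathbf B,\mathbf d)-\tau(\mathbf B',\mathbf d')|\le C(\|\mathbf B-\mathbf B'\|_1+\|\mathbf d-\mathbf d'\|_1)/(kn)$;*

*(c) $\operatorname{Var}\tau_n\le C\eta_n$.*

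*Proof.* Root the tree at $\alpha$ and write $\operatorname{pa}$ for the parent map. Then

$$\omega(\beta)=\frac{d_{\beta(\alpha)}}{kn}\prod_{\alpha'\ne\alpha}\frac{B_{\beta(\operatorname{pa}\alpha')\beta(\alpha')}}{d_{\beta(\operatorname{pa}\alpha')}}.\tag{7}$$

The matrix $[B_{ij}/d_i]$ has row sums at most one, so summing from the leaves gives (a). If a tree edge at the root is pinned to $(i,j)$ and its factor $B_{ij}$ is dropped, the same summation gives at most $1/(kn)$. Together with (a), this bounds every partial derivative of $\tau$ by $C/(kn)$. Admissible pairs form a convex set, so (b) follows.

For (c), let $\tau^{(v)}$ be the density of the graph rebuilt without node $v$, keeping the values of $n$ and $k$ in all formulas. Restoring $v$ as an isolated node with $d_v=k$ changes this density by at most $C/n$. The resulting selections differ from the original ones in at most $2\Delta_v$ entries, because only nodes that selected $v$ choose a replacement. By (b), $|\tau_n-\tau^{(v)}|\le C\Delta_v/(kn)$.

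The blocks $(X_v,(\xi_{vj})_{j<v})$ are independent, and $\tau^{(v)}$ does not depend on block $v$. The Efron–Stein inequality [22, Thm. 3.1] gives $\operatorname{Var}\tau_n\le\sum_v\mathbb E(\tau_n-\tau^{(v)})^2\le C\eta_n$. $\square$

**Lemma 2** (Reduction to trees). *Consider a tame model, a design class $\mathcal F$, bounded tame signals and $\epsilon>0$. There are finitely many motifs and bounded coefficients $c_j(\Phi)$, chosen independently of $\theta$ and $n$, such that*

$$\mathbb E\sup_{\Phi\in\mathcal F}\Big|L_n(\Phi)-\sum_jc_j(\Phi)\tau_n^j\Big|\le\epsilon.\tag{8}$$

*Proof.* Consider GNNs first. Put $\kappa_i=\sqrt{k/d_i}\in(0,1]$ and rescale every signal as $\tilde x_i=\kappa_ix_i$. The shift becomes $P_{ij}=w(X_i,X_j)A_{ij}/d_i$, whose absolute row sums are at most one. The activation becomes $\tilde\sigma(\kappa,z)=\kappa\sigma(z/\kappa)$, and

$$L_n(\Phi)=\frac1{kn}\sum_id_i(\tilde\Phi_i-\tilde y_i)^2 .$$

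The function $\tilde\sigma$ is Lipschitz in $z$ uniformly in $\kappa$, and it extends continuously to $\kappa=0$. All rescaled features therefore stay in a fixed interval. Approximate $\tilde\sigma$ uniformly by a polynomial in $(\kappa,z)$, for $\kappa\in[0,1]$ and $z$ in a larger interval. By induction on the layers, this changes each $\tilde\Phi_i$ by an arbitrarily small amount, uniformly over graphs and taps. Since $\mathbb E d_i\le Ck$, the expected supremum of the change in $L_n$ can be made less than $\epsilon$.

Expanding the polynomial network gives sums over rooted trees. They have weight $d_i/(kn)$ at the root, a factor of $P$ on each edge, and powers of $\kappa,\phi,\psi$ at the vertices. By (7), these sums are tree densities. Their coefficients are polynomials in the taps.

A polynomial filter is the case $\sigma(z)=z$. A compact subset of $C[-1,1]$ is uniformly approximated by finitely many polynomials, and $|L_n(h)-L_n(g)|\le C\|h-g\|_\infty$ for bounded responses. This proves (8) for filters. $\square$

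## IV. Convergence of graph filter responses

The central fact is that expected tree densities can change appreciably only a bounded number of times as the graph grows. It is proved in Appendix B.

**Proposition 1** (Tree density convergence). *Fix a tame model, a motif and $\epsilon>0$. There is $J<\infty$ such that, for every $\theta$, the integers $n\ge2$ split into at most $J$ intervals, on each of which any two values of $\mathbb E\tau_n$ differ by at most $\epsilon$. In particular, $\mathbb E\tau_n$ converges for every $\theta$.*

We apply it first in the spectral domain and then in the vertex domain.

**Theorem 1** (Convergence of the spectrum). *In a tame model with $\theta$ fixed, there is a probability measure $\nu$ on $[-1,1]$ such that $\frac1n\mathbb E\operatorname{tr}h(\mathbf S_n)\to\int h\,d\nu$ for every continuous $h$. If $\eta_n\to0$, then $\frac1n\operatorname{tr}h(\mathbf S_n)$ converges in probability to the same limit.*

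*Proof.* The $X_i$ are almost surely distinct. For $j\ge1$, the moment $\frac1n\operatorname{tr}\mathbf S_n^j$ is therefore the density of a path with $j$ edges. Its exponents are $1/2$ at the two ends and zero elsewhere, and $\chi=\mathbb I(u_0=u_j)\prod_lw(u_{l-1},u_l)$. Proposition 1 and Lemma 1(c) give both claims for polynomials. Uniform approximation gives the rest. $\square$

**Theorem 2** (Convergence of filter responses). *In a tame model with $\theta$ fixed, there are a Hilbert space $\mathcal H\supseteq L_2(\rho)$ and a self-adjoint operator $T$ on $\mathcal H$, with $\|T\|\le1$, such that*

$$\lim_{n\to\infty}\tfrac1n\mathbb E\|h(\mathbf S_n)\mathbf x_n-\mathbf y_n\|^2=\|h(T)\phi-\psi\|_{\mathcal H}^2\tag{9}$$

*for all $h\in C[-1,1]$ and all $\phi,\psi\in L_2(\rho)$.*

*Proof.* For bounded tame signals, $\frac1n\mathbf y_n^{\mathsf T}\mathbf S_n^j\mathbf x_n$ is a path density as above, with $\psi(u_0)\phi(u_j)$ in place of the indicator. For $j=0$, use one vertex with exponent one. Its expectation thus converges. This expectation is a bilinear form in $(\phi,\psi)$ of norm at most one. Step functions on boxes are tame and dense in $L_2(\rho)$, so it converges for all $\phi,\psi$.

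On the algebraic tensor product $\mathbb R[\lambda]\otimes L_2(\rho)$, define

$$\langle g\otimes\phi,h\otimes\psi\rangle=\lim_n\tfrac1n\mathbb E\langle g(\mathbf S_n)\mathbf x_n,h(\mathbf S_n)\mathbf y_n\rangle.$$

This form is positive semidefinite. Multiplication by $\lambda$ is symmetric and contractive for it, because every $\mathbf S_n$ is. Taking the quotient by null vectors and completing gives $\mathcal H$ and $T$. The map $\phi\mapsto1\otimes\phi$ is an isometry. Equation (9) holds for polynomials by construction, and for continuous $h$ by uniform approximation. $\square$

The operator $T$ takes the place of the graphon shift operator. One operator serves all filters and all finite-energy signals, which need not be tame. The space $\mathcal H$ can be larger than $L_2(\rho)$, because the output at a node of bounded degree retains the randomness of its neighbors.

We now turn to design. Let $\Phi_n$ minimize $L_n$ over $\mathcal F$. Its regret on the graph with $N$ nodes is

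$$\operatorname{Reg}(n,N)=\mathbb E\Big[L_N(\Phi_n)-\min_{\Phi\in\mathcal F}L_N(\Phi)\Big].$$

The two graphs may be coupled in any way. In particular, the first may be rebuilt from a cohort of the nodes of the second.

**Theorem 3** (Transfer of trained filters and GNNs). *Fix a tame model and a design class $\mathcal F$.*

*(a) For every $\theta$ and all $\phi,\psi\in L_2(\rho)$, the risks $R_n$ converge uniformly on $\mathcal F$. If $\eta_n\to0$, then $\sup_{N\ge n}\operatorname{Reg}(n,N)\to0$.*

*(b) Let the signals be bounded and tame, and let $\epsilon>0$. There are $J$ and $C$, independent of $\theta$, with the following property. For every $\theta$, the sizes split into at most $J$ intervals such that, whenever $n$ and $N$ lie in the same interval,*

$$\sup_{\mathcal F}|R_n-R_N|\le\epsilon,\qquad\operatorname{Reg}(n,N)\le\epsilon+C\big(\sqrt{\eta_n}+\sqrt{\eta_N}\big).\tag{10}$$

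*Proof.* For (b), apply Lemma 2 with accuracy $\epsilon/8$. Apply Proposition 1 to each resulting motif and take the common refinement of the partitions. Choose the accuracies so that, within each interval,

$$\sum_j\sup_{\mathcal F}|c_j|\;|\mathbb E\tau_n^j-\mathbb E\tau_N^j|\le\epsilon/4 .$$

Then $\sup_{\mathcal F}|R_n-R_N|\le\epsilon/2$. By Lemma 1(c), also $\mathbb E\sup_{\mathcal F}|L_n-L_N|\le\epsilon/2+C(\sqrt{\eta_n}+\sqrt{\eta_N})$. The regret is at most twice this last expectation.

One of the intervals is unbounded, so (b) implies (a) for bounded tame signals. In general, the maps $\mathbf x\mapsto\Phi(\mathbf S_n,\mathbf x)$ are uniformly Lipschitz in the Euclidean norm, and $\|\Phi(\mathbf S_n,\mathbf 0)\|\le C\sqrt n$. Let $L_n'$ be the loss for step functions that approximate $\phi,\psi$ in $L_2(\rho)$. By Cauchy–Schwarz, $\sup_n\mathbb E\sup_{\mathcal F}|L_n-L_n'|$ tends to zero with the approximation error. This proves (a). $\square$

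Theorem 3 places no restriction on the ratio $N/n$. Even with dominant hubs, minimizers of $R_n$ are asymptotically optimal for $R_N$, and $R_n$ can be estimated by averaging over independent cohorts.

Part (b) concerns finite graphs. If $\theta$ contains the weights of the network that computes similarities, changing those weights can move the sizes at which redesign is needed. It cannot push their number beyond $J$.

For fixed $k$ we can say more. A word $(j_1,\dots,j_l)\in[k]^l$ leads from node 1 to its $j_1$th choice, then to that node's $j_2$th choice, and so on. Let $\Gamma_n$ list the data at the ends of all words of length $0,\dots,K$.

**Theorem 4** (Bounded total drift). *Consider a tame model with the top-$k$ rule and a constant integer $k$. Fix $K$ and a bounded tame function $\chi$. There is $C<\infty$ such that, for every $\theta$,*

$$\sum_{n>k}\big|\mathbb E\chi(\theta,\Gamma_{n+1})-\mathbb E\chi(\theta,\Gamma_n)\big|\le C.\tag{11}$$

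The proof is in Appendix B. Theorem 4 covers directed shifts, max pooling and attention over selected neighbors, under bounded tame losses such as classification error.

Since $\Gamma_n$ reveals which words lead to the same node, it determines the ball of radius $K-1$ in the mutual graph. The law of that ball therefore converges. This is local weak convergence, the type of hypothesis used in [9], [11].

Finally, consider polynomial filters of fixed order with bounded taps on the mutual graph, with bounded tame signals. The risk is quadratic in the taps, and (11) applies to each coefficient. Hence $\sum_n\sup_h|R_{n+1}(h)-R_n(h)|\le C$, and $O(1/\epsilon)$ intervals suffice for the first inequality in (10).

## V. Examples

### A. Rating prediction on user networks

Fix a catalog of movies. Let $X_i$ consist of a user's latent ratings, drawn from a Gaussian mixture, and uniform variables that decide which ratings are observed. The observed ratings may be rounded to a finite scale. The correlation over the movies rated by both users, set to zero when undefined, is a tame similarity.

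The top-40 network, normalized as in (2), is thus a tame model, and Theorems 1–4 apply. This gives an asymptotic explanation of the transfer observed in [1], although it does not predict the errors measured there. The same reasoning applies to inner products of neural embeddings, and to geometric graphs and sparse block models with tame parameters.

### B. Smooth similarities and slow convergence

Let the data be uniform on $\mathbb R/\mathbb Z$. Take $s(u,v)=-f(u-v)$, where $f\ge0$ is even and continuous and vanishes only at $0$ and $1/2$. Use the mutual top-1 graph, which is a matching, with $w=1$. Let $\phi(u)=\psi(u)=\sqrt2\cos2\pi u$, and consider the filters $h(\lambda)=c\lambda$ with $|c|\le1$.

Let $\mathcal M$ be the event that node 1 is matched, and let $\zeta$ be the offset to its first choice. By rotation invariance,

$$R_n(c)=1+c^2\mu_n-2c\gamma_n,\qquad\mu_n=\mathbb P(\mathcal M),\quad\gamma_n=\mathbb E[\mathbb I_{\mathcal M}\cos2\pi\zeta].\tag{12}$$

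Given the data of nodes 1 and 2, let $r$ be the probability that node 1 prefers a fresh node to node 2. This variable is uniform on $(0,1)$ and is symmetric in the two nodes. They are matched with conditional probability at least $(1-2r)_+^{n-2}$. Hence $\mu_n\ge(n-1)\int_0^{1/2}(1-2r)^{n-2}dr=1/2$.

**Proposition 2.** *(a) There is a $C^\infty$ function $f$ for which the minimizer of $R_n$ tends to $1$ along one sequence of sizes and to $-1$ along another. Transferring it between the two incurs excess risk at least $2-o(1)$.*

*(b) For every $j\ge1$ there is a tame $f$ such that $\sup_c|R_n(c)-R_\infty(c)|\ge c_0/\log_jn$ for large $n$. Here $R_\infty=\lim R_n$, $c_0>0$, and $\log_j$ is the $j$-fold iterated logarithm.*

*Proof.* (a) For small $|z|$, set

$$f(z)=e^{-1/|z|},\qquad f(\tfrac12+z)=\exp\big(-|z|^{-1-\frac12\sin\log\log(1/|z|)}\big).$$

Both expressions increase with $|z|$, and all their derivatives tend to zero as $z\to0$. Extend $f$ smoothly and positively elsewhere.

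With probability tending to one, the first choice of node 1 is the node closest to $X_1$ or the node closest to $X_1+\frac12$. Both distances are $n^{-1+o(1)}$ in probability. The first node wins when $\sin\log\log n\to-1$, and the second wins when $\sin\log\log n\to1$. The minimizer $\gamma_n/\mu_n$ tends to $1$ and $-1$, respectively. The excess risk of $c$ at size $N$ is $\mu_N(c-\gamma_N/\mu_N)^2$, which gives the claim.

(b) For small $|z|$, take $f(z)=|z|$ and $f(\frac12+z)=|z|\log_j(1/|z|)$. Interpolate linearly elsewhere. Now $\zeta\to0$ in probability, so $\mu_n-\gamma_n\to0$.

If $X_2$ is within $1/(n\log_jn)$ of $X_1+\frac12$, then $f(X_1-X_2)\le2/n$ and $r\le8/n$ for large $n$. The pair is then matched with probability bounded below. Summing over the $n-1$ possible partners gives $\mu_n-\gamma_n\ge c'/\log_jn$ with $c'>0$. By (12), $\mu_n-\gamma_n$ is a fixed affine function of $R_n(1)$ and $R_n(-1)$. $\square$

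Every real analytic $f$ on the circle is tame. In this family, then, risks always converge for analytic similarities but need not converge for smooth ones.

### C. A dominant hub

Let the data $(u^1,u^2)$ be uniform on $[0,1]\times[\frac12,1]$, and take $s(u,v)=v^1$. The union top-1 graph is a star. Let $w(u,v)$ be the second coordinate of whichever argument has the larger first coordinate, and zero in case of a tie.

All edges have the same weight $w_n$, which is uniform on $[\frac12,1]$, and $\mathbf S_n^2\mathbf 1=w_n^2\mathbf 1$. For $\phi=\psi=1$, the best filter $c\lambda^2$ with $c\in[1,4]$ has $c=w_n^{-2}$. On an independent graph its regret is $\mathbb E(w_N^2/w_n^2-1)^2$, a positive constant. The hub condition in Theorem 3(a) therefore cannot be dropped.

## VI. Conclusions

On top-$k$ and threshold graphs built from i.i.d. data by a tame model, filters on the degree-normalized shift have a limit at every degree scale. Trained filters and GNNs transfer whenever hubs do not dominate. No graphon, manifold or local limit has to be supplied in advance.

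The proof does not give the limit operator in closed form, nor numerical values for the constants in Theorems 3 and 4. Proposition 2 shows that useful rates require further assumptions. Data whose dimension grows with the graph are not covered.

## Appendix A. Integrals of tame functions

We use cell decomposition, definable choice and the monotonicity theorem for the o-minimal structure $\mathbb R_{\rm an,exp}$ [20], [21]. In particular, the members of a tame family of univariate functions are $C^1$ and monotone on the intervals cut out by a uniformly bounded number of points.

Call a bounded Borel function $U$ on a tame set $\mathcal D$ *steady* if, for every tame map $\gamma:\mathbb R^p\times\mathbb R\to\mathcal D$, the total variation of $x\mapsto U(\gamma(t,x))$ is bounded uniformly in $t$. Call $f$ *quasi-tame* if $f=gU$, where $g\ge0$ is tame and $U$ is steady with $\inf U>0$. The following rules are immediate.

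1. Bounded tame functions are steady, and hence so are bounded quasi-tame functions.
2. Steadiness is preserved by tame substitutions, by gluing along finite tame partitions, and by Lipschitz functions of finitely many arguments. The last case includes sums and products.
3. If $U(t,z)$ is steady, so is $\int_0^1U(t,z)\,dz$. To see this, treat $z$ as one more parameter of $\gamma$.
4. Quasi-tame functions are closed under products, reciprocals of positive functions, and sums. For sums, factor out $g_1+g_2$.
5. A compactly supported Lipschitz function of a quasi-tame $f$ is steady, since it is a Lipschitz function of $1/(1+f)$.

The next lemma is Rosenlicht's asymptotic integration argument [19], carried out with parameters.

**Lemma 3.** *Let $g\ge0$ be tame on $\mathbb R^p\times\mathbb R$. There are finitely many tame functions $F$ such that, for every $t$ and all but finitely many $x$, one of them satisfies: $F(t,\cdot)$ is $C^1$ near $x$, and $g/2\le\partial_xF\le2g$ at $(t,x)$.*

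*Proof.* Let $\mathcal D_F$ be the set where $F$ satisfies this condition. It suffices to cover $\mathbb R^{p+1}$ by finitely many sets $\mathcal D_F$ and graphs of tame functions of $t$. If this is impossible, the compactness theorem gives a point $(t,x)$ outside all of them in an elementary extension of $\mathbb R_{\rm an,exp}$.

Let $M$ be the elementary submodel consisting of the values of tame functions at $t$. Then $x\notin M$, so every $M$-definable set containing $x$ contains an interval around $x$ with endpoints in $M\cup\{\pm\infty\}$. Differentiation in $x$ thus defines a derivation on the field of values $F(t,x)$, with constant field $M$.

Write $a\asymp b$ if $|a/b|$ lies between two positive reals, and $a\prec b$ if $a/b$ is infinitesimal. Put $b^\dagger=b'/b$. Call $b\ne0$ *new* if no $\mu\in M$ has $b\asymp\mu$. We claim that

$$b\text{ new and }|u|\text{ bounded by a real}\ \Longrightarrow\ u'\prec b^\dagger.\tag{13}$$

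Otherwise, $|u|\le c$ and $|b^\dagger|\le c|u'|$ for some real $c$. These inequalities persist on an $M$-interval around $x$ on which $u,b$ are $C^1$, $u$ is monotone and $b\neq0$. There $\log|b|$ varies by at most $2c^2$. So $b(x)\asymp b(x_0)\in M$ for any $x_0\in M$ in the interval, a contradiction.

Write $g$ for $g(t,x)$. We have $g\ne0$, since otherwise $(t,x)\in\mathcal D_0$. No $F$ has $F'\asymp g$, since otherwise $(t,x)\in\mathcal D_{cF}$ for a suitable real $c$. Taking $F=\mu x$ shows that $g$ is new.

Define $b_0=g$ and $b_{l+1}=g/b_l^\dagger$. Each $b_{l+1}$ is new, because $b_{l+1}\asymp\mu$ would give $(\mu\log|b_l|)'\asymp g$. Moreover, $b_{l+1}^\dagger\prec b_l^\dagger$. Otherwise $u=b_l^\dagger/b_{l+1}^\dagger$ is bounded by a real, and (13) gives

$$(b_{l+1}u)'=b_{l+1}(b_l^\dagger+u')\asymp g .$$

It follows that every nontrivial finite product $\prod b_l^{e_l}$ with integer exponents is new. Indeed, suppose it equals $\mu u$ with $\mu\in M$ and $u\asymp1$. Then $u'\asymp u^\dagger=\sum e_lb_l^\dagger\asymp b_{l_0}^\dagger$, where $l_0$ is the first index with a nonzero exponent. This contradicts (13).

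We now use two published facts. Here $\mathbb R_{\rm an}$ is the real field with restricted analytic functions.

- Every tame function is given piecewise by terms built from the operations of $\mathbb R_{\rm an}$, $\exp$ and $\log$ [20, §4].
- Suppose a model $\mathbb K$ of the theory of $\mathbb R_{\rm an}$ is generated over a submodel $M$, under definable closure, by $r$ elements. Then any $r+1$ nonzero elements of $\mathbb K$ have a nontrivial integer power product that is $\asymp$ an element of $M$. This is the valuation inequality [20, §3], [23, §5].

Express $g$ by a term. Let $\mathbb K$ be the $\mathbb R_{\rm an}$-definable closure of $M$, $x$ and the values of the finitely many subterms.

The field $\mathbb K$ is closed under the derivation. An element that is $\mathbb R_{\rm an}$-definable over $M$ from a tuple is also definable from a maximal independent subtuple. The defining function is $C^1$ near that subtuple, so the chain rule applies. Together with $(e^a)'=e^aa'$ and $(\log a)'=a'/a$, this shows by induction that the derivatives of all subterms lie in $\mathbb K$. The chain rule then gives the same for every element of $\mathbb K$.

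Hence all $b_l$ lie in $\mathbb K$, contradicting the valuation inequality. $\square$

**Lemma 4.** *Let $f(t,x)$ be quasi-tame, with $x\in\mathbb R^l$, and suppose that $I(t)=\int f(t,x)\,dx$ is finite for all $t$. Then $I$ is quasi-tame. If $I$ is bounded and $V(t,x)$ is steady, then $\int fV\,dx$ is steady.*

*Proof.* Let $l=1$ and $f=gU$, and allow infinite integrals for the moment. Apply Lemma 3 and cell decomposition. On each of finitely many tame sets of parameters, $\{x:g(t,x)>0\}$ is a union of finitely many points and of intervals $I_j(t)$ with tame endpoints. On $I_j(t)$, a single tame $F_j$ satisfies the condition of Lemma 3.

Let $G_j(t)\in(0,\infty]$ be the increment of $F_j$ over $I_j(t)$. The integral is finite exactly when all $G_j(t)$ are, which is a tame condition. In that case, let $x_j(t,z)$ be the point where $F_j$ has completed the fraction $z$ of its increment. This map is tame, and

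$$\int_{I_j(t)}f\,dx=G_j(t)\int_0^1\frac{gU}{\partial_xF_j}\big(t,x_j(t,z)\big)\,dz.$$

The last integrand is steady and bounded away from zero. By rules 3 and 4, $I$ is quasi-tame where it is finite.

For $l>1$, integrate one variable at a time. The set where an inner integral is infinite is tame and has null sections for each $t$, so that integral can be replaced by zero there. For the last claim, write $fV=f(V+c)-cf$ with $c>\sup|V|$, and use rule 1. $\square$

Below we use only that $\rho$ is quasi-tame. All four theorems therefore also hold for any fixed Lipschitz density on a cube that is bounded away from zero.

## Appendix B. Proofs of Proposition 1 and Theorem 4

Steadiness and quasi-tameness refer jointly to $\theta$, real $n$ and the data variables involved. We write $(n)_q=n(n-1)\cdots(n-q+1)$.

Given $X_i,X_j,\xi_{ij}$, let $r_{ij}$ be the probability that $i$ ranks a fresh node ahead of $j$. By Lemma 4, it is a quasi-tame function of these variables. Ties in the ranking have probability zero. Hence, given $X_i$, the $r_{ij}$ with $j\ne i$ are i.i.d. uniform on $(0,1)$, and $i$ almost surely ranks nodes by increasing $r_{ij}$.

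**Lemma 5** (Selection probabilities). *Use the top-$k$ rule with $k\le k_0$. Let $E$ be a set of ordered pairs of distinct elements of $[q]$. Let $\Pi_E$ be the probability that $a_{ij}=1$ for all $(i,j)\in E$, given the variables $X_i,\xi_{ij}$ with $i,j\le q$. There is $n_0$ such that, for integers $n\ge n_0$, the product $\Pi_E\prod_{(i,j)\in E}(1+nr_{ij})^2$ agrees with a steady function. The same holds if any of the factors $(1+nr_{ij})^2$ are omitted.*

*Proof.* The *type* of a node $v>q$ is the set $I\subseteq E$ of pairs $(i,j)$ such that $i$ ranks $v$ ahead of $j$. Types are conditionally i.i.d., and their probabilities $p_I$ are quasi-tame by Lemma 4. Put $Y_I=np_I$ and $Y=\sum_{I\ne\emptyset}Y_I$. Then $nr_{ij}\le Y$ for $(i,j)\in E$.

The event forces the number $m_I$ of nodes of each nonempty type to be at most $k_0$. For given counts, it is a tame condition on the parameters and the conditioning variables. With $\bar m=\sum_{I\neq\emptyset} m_I$, these counts have probability

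$$\frac{(n-q)_{\bar m}}{n^{\bar m}}\,(1-Y/n)^{n-q-\bar m}\prod_{I\ne\emptyset}\frac{Y_I^{m_I}}{m_I!}.$$

The ratios $Y_I/(1+Y)$ and $(1+nr_{ij})/(1+Y)$ are bounded and quasi-tame, hence steady. It remains to treat

$$\Omega=(1+Y)^c(1-Y/n)_+^{n-b}$$

for fixed $b,c\ge0$ and $n\ge2b+2$.

Regard $\Omega$ as a function of $Y$ and $1/n$, and put $p=Y/n<1$. We have $0\le\log(1-p)+\frac p{1-p}\le\frac{p^2}{1-p}$. Direct differentiation then bounds both partial derivatives by

$$C(1+Y)^{c+2}(1-p)^{n-b-1}\le C(1+Y)^{c+2}e^{-Y/2}.$$

Also, $\Omega$ is continuous and vanishes for $p\ge1$. It is therefore Lipschitz in $(1/(1+Y),1/n)$, and hence steady. Factors can be omitted because $(1+nr_{ij})^{-2}$ is steady. $\square$

### Proof of Theorem 4

Split the expectation according to which words lead to the same node. There are finitely many such patterns. Fix a realizable one with $q$ classes, and number the classes by the lengths of their shortest words. Each class $l\ge2$ is then selected by some class $\pi(l)<l$.

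By exchangeability, we may take class $l$ to be node $l$ and multiply by $(n-1)_{q-1}$. The pattern prescribes an ordered list of $k$ choices for each node reached by a word shorter than $K$. It occurs exactly when two conditions hold. The listed nodes must be in the right relative order, which is a tame condition $\mathcal O$. They must also all be selected, which is an event as in Lemma 5, with $E$ containing every pair $(\pi(l),l)$.

The contribution of the pattern is thus $\int fV$, taken over the data and pair noise of nodes $1,\dots,q$, where

$$f=\prod_{l=2}^q\frac{n}{(1+nr_{\pi(l)l})^2}\prod_{l=1}^q\rho(u_l),\qquad V=\frac{(n-1)_{q-1}}{n^{q-1}}\,\chi\,\mathbb I_{\mathcal O}\,\Pi_E\prod_{l=2}^q(1+nr_{\pi(l)l})^2 .$$

The function $f$ is quasi-tame. Integrating out nodes $q,q-1,\dots,2$ gives $\int f\le1$, since $\int_0^1n(1+nr)^{-2}dr\le1$. By Lemma 5, $V$ is steady.

By Lemma 4, $\mathbb E\chi(\theta,\Gamma_n)$ agrees with a steady function of $(\theta,n)$ for $n\ge n_0$. Its variation in $n$ is therefore bounded uniformly in $\theta$. The sizes below $n_0$ add at most $2n_0\sup|\chi|$. $\square$

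### Proof of Proposition 1

Fix $\epsilon\in(0,1)$. We construct $n_0$ and a steady $U(\theta,n)$ such that $|\mathbb E\tau_n-U(\theta,n)|\le C\epsilon$ for all $\theta$ and all integers $n\ge n_0$. Here and below, $C$ does not depend on $\epsilon$.

This suffices. The variation of $U(\theta,\cdot)$ is bounded uniformly in $\theta$. A greedy partition therefore gives boundedly many intervals on which $U$ varies by at most $\epsilon$, and the sizes below $n_0$ can be made singletons. Rescaling $\epsilon$ gives the partition. One interval is unbounded, so $\mathbb E\tau_n$ is a Cauchy sequence.

*Step 1: domination by conditionally independent edges.* Put $\bar r_{ij}=nr_{ij}/k$. Let $g$ equal one on $[0,1]$, zero on $[1+\epsilon,\infty)$, and be linear in between. We define approximate selections $b_{ij}$, with $b_{ii}=0$, in three cases. The cases are tame conditions on $(\theta,n)$, so they can be treated separately.

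(i) *Threshold rule.* Set $b_{ij}=c_{ij}=a_{ij}$.

(ii) *Top-$k$ rule with $k>\epsilon^{-2}$.* Set $b_{ij}=c_{ij}=g(\bar r_{ij})$. The selected nodes and the set $\{j:\bar r_{ij}\le1\}$ are both initial segments of the ranking of $i$. The first has size in $[k-1,k]$. The size of the second is binomial, with mean in $[k-1,k]$ and variance at most $k$. Hence $\mathbb E\sum_j|a_{ij}-b_{ij}|\le\sqrt k+1+\epsilon k\le3\epsilon k$.

(iii) *Top-$k$ rule with $k\le\epsilon^{-2}$.* Set $c_{ij}=g(\epsilon\bar r_{ij})$ and $b_{ij}=a_{ij}c_{ij}$. By the formula for the mean of a uniform order statistic, the last node selected by $i$ has $\mathbb E\bar r\le1$. Row $i$ therefore changes with probability at most $\epsilon$, and $\mathbb E\sum_j|a_{ij}-b_{ij}|\le\epsilon k$.

Let $B_{ij}=b_{ij}+b_{ji}-b_{ij}b_{ji}$ for the union graph, and $B_{ij}=b_{ij}b_{ji}$ for the mutual graph. In all cases, $\mathbb E\|\mathbf A-\mathbf B\|_1\le6\epsilon kn$. Define

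$$H_{ij}=\begin{cases}a_{ij}+a_{ji}+k/n&\text{in case (i)},\\[2pt] 9\epsilon^{-2}\big[(1+\bar r_{ij})^{-2}+(1+\bar r_{ji})^{-2}\big]&\text{in cases (ii) and (iii)}.\end{cases}$$

This is a positive, symmetric, quasi-tame function of $(X_i,X_j,\xi_{ij})$. It satisfies $B_{ij}\le\min(1,H_{ij})$, and $n\mathbb EH_{12}/k$ is bounded in $(\theta,n)$.

Both $c_{ij}$ and $c_{ij}/H_{ij}$ are steady. In case (i) they are bounded and tame. In the other cases, apply rule 5 to $c_{ij}$ and to $c_{ij}(1+\bar r_{ij})^2$, and rule 1 to $(1+\bar r_{ij})^{-2}/H_{ij}$.

*Step 2: a degree scale for each node.* Set

$$D(u)=k+n\,\mathbb E[H_{12}\mid X_1=u],\qquad D_i=D(X_i).$$

By Lemma 4, $D$ is quasi-tame. Also $\mathbb ED_1\le\Lambda k$ for some constant $\Lambda=\Lambda(\epsilon)\ge1$. Put $\delta=\epsilon/\Lambda$ and

$$Z_i=\frac1{D_i}\sum_jB_{ij},\qquad\ell_i=\max(\delta,k/D_i)\in[\delta,1],\qquad d_i'=D_i\max(\ell_i,Z_i).$$

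The pair $(\mathbf B,\mathbf d')$ is admissible, and $|d_i-d_i'|\le\delta D_i+\sum_j|A_{ij}-B_{ij}|$. Lemma 1(b) gives $\mathbb E|\tau_n-\tau(\mathbf B,\mathbf d')|\le C\epsilon$.

Given $X_i$, the variables $\min(1,H_{ij})$ with $j\neq i$ are independent, and their means sum to at most $D_i$. Since $D_i\ge1$, for every $c>0$,

$$\mathbb E[e^{cZ_i}\mid X_i]\le\exp\big(D_i(e^{c/D_i}-1)\big)\le\exp(e^c-1).\tag{14}$$

This bound also holds at hubs, where $D_i$ may be of order $n$.

*Step 3: removal of the random denominators.* Let $\gamma_\alpha=1-\deg\alpha-e_\alpha$. There are polynomials $P_\alpha$ such that

$$\big|P_\alpha(\ell,z)\max(\ell,z)^{-\gamma_\alpha}-1\big|\le\delta e^{z}\qquad\text{on }[\delta,1]\times[0,\infty).\tag{15}$$

Indeed, the functions $P(\ell,z)e^{-z/2}$ are dense among the continuous functions on this strip that vanish at infinity. If a finite signed measure annihilates them, its product with $e^{-z/2}$ has an exponential moment and vanishing polynomial moments, so it is zero. To obtain (15), approximate $\max(\ell,z)^{\gamma_\alpha}e^{-z/2}$ and note that $\max(\ell,z)^{-\gamma_\alpha}e^{-z/2}$ is bounded.

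Obtain $\tau'$ from $\tau(\mathbf B,\mathbf d')$ by replacing each factor $\max(\ell_{\beta(\alpha)},Z_{\beta(\alpha)})^{\gamma_\alpha}$ by $P_\alpha(\ell_{\beta(\alpha)},Z_{\beta(\alpha)})$. By (15), Lemma 1(a) and $d_i'\le D_ie^{Z_i}$,

$$|\tau'-\tau(\mathbf B,\mathbf d')|\le C\delta\sum_\beta\omega(\beta)\sum_\alpha e^{|\mathcal V|Z_{\beta(\alpha)}}\le\frac{C\delta}{kn}\sum_iD_i\,e^{(|\mathcal V|+1)Z_i}.$$

By (14), the expectation of the right side is at most $C\delta\Lambda=C\epsilon$. It remains to show that $\mathbb E\tau'$ agrees with a steady function.

*Step 4: reduction to integrals of fixed dimension.* Expand the polynomials. Each factor $Z_{\beta(\alpha)}$ attaches a new leaf to $\alpha$. Thus $\tau'$ is a finite sum of terms

$$\frac1{kn}\sum_\beta V(X_\beta)\,D_{\beta(o)}\prod_{\alpha\ne o}\frac{B_{\beta(\operatorname{pa}\alpha)\beta(\alpha)}}{D_{\beta(\operatorname{pa}\alpha)}},\tag{16}$$

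each taken over a finite tree with root $o$. The function $V$ is a constant times a product of $\chi$ and nonnegative powers of $k/D$ and $\ell$, so it is steady.

Group the maps $\beta$ by which vertices have equal images. Patterns that identify adjacent vertices contribute zero. Fix any other pattern, with $q$ distinct images. List the vertices with parents before children, and label the images $1,\dots,q$ in order of first appearance. Each image $l\ge2$ first appears at a child of a vertex with image $\pi(l)<l$.

By exchangeability, the expected contribution of this pattern to (16) is $\int fV'$, taken over the data and pair noise of nodes $1,\dots,q$, where

$$f=\frac{D(u_1)}k\prod_{l=2}^q\frac{nH_{\pi(l)l}}{D(u_{\pi(l)})}\prod_{l=1}^q\rho(u_l).$$

The function $f$ is quasi-tame. Integrating out nodes $q,\dots,2$ gives $\int f\le\mathbb ED_1/k\le\Lambda$.

The function $V'$ is the product of $V$, of $(n)_q/n^q$, of the unused factors $1/D\le1$, and of

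$$\frac{\mathbb E\big[\prod_{\alpha\ne o}B_{\beta(\operatorname{pa}\alpha)\beta(\alpha)}\ \big|\ X_i,\xi_{ij}\ (i,j\le q)\big]}{\prod_{l=2}^qH_{\pi(l)l}}.\tag{17}$$

All factors other than (17) are steady. To treat (17), expand the product in its numerator into monomials in the $b_{ij}$. Every monomial contains $b_{\pi(l)l}$ or $b_{l\pi(l)}$ for each $l\ge2$. Its conditional expectation is the same monomial in the $c_{ij}$, multiplied in case (iii) by a probability $\Pi_E$.

Hence (17) is a finite signed sum of products of the functions $c_{ij}$, $c_{ij}/H_{ij}$ and $\Pi_E$. These are steady by Step 1 and by Lemma 5 with $k_0=\epsilon^{-2}$. So $V'$ is steady, and by Lemma 4 so is $\int fV'$. Summing over the finitely many terms and patterns gives $U$, with $n_0$ large enough for all of them. $\square$
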